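\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\one}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\DD}{\mathbb D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\CC}{\mathcal C}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{Continuity of optimal singular controls\\ in non-Markovian convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article shows that the optimal control in a strongly convex singular stochastic control problem on a Brownian filtration has no jumps after the initial time. The result holds in every dimension, for every coercive sublinear cost of control and under convex constraints. The process that drives the running cost need not be Markovian or nondegenerate. It is enough that it is continuous and that its Malliavin derivative is continuous in the time of differentiation. An explicit example shows that the last condition cannot be omitted. The proof combines Malliavin differentiability of the optimal control with time changes of the Brownian motion. It follows that, in the classical problem of controlling a possibly degenerate Brownian motion, the optimal control is the pathwise unique solution of a Skorokhod problem, even when the principle of smooth fit fails.
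\end{abstract}

\section{Introduction}

The subject of this article is the regularity in time of the minimizer of
\[
Ef(x,Z)=E\left[\int_0^Te^{-\rho t}h(x_t,Z_t)dt+\int_{[0,T)}e^{-\rho t}\sigma(dx_t)\right]
\]
over adapted processes $x$ of locally bounded variation (BV) with values in a closed convex set $S\subseteq\reals^d$. The filtration is generated by a Brownian motion, $Z$ is a given adapted process, $h$ is strongly convex in its first argument and $\sigma$ is the support function of a closed convex neighborhood $K$ of the origin. Our main result, Theorem~\ref{thm:main}, says that the minimizer has no jumps after time zero when $Z$ is continuous and its Malliavin derivative $D_sZ$ depends continuously on $s$. No further conditions are imposed on $K$ or $S$. The process $Z$ may be a degenerate diffusion or a fractional process, which is neither Markovian nor a semimartingale. Continuity of $Z$ alone is not sufficient. We give an example where $Z$ is a bounded It\^o process and the minimizer jumps whenever the volatility of $Z$ does.

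Pennanen and Perkki\"o \cite{pp18} developed the duality theory of integral functionals of BV processes with a view to singular control and to optimal investment under transaction costs and portfolio constraints. Duality yields optimality conditions, but it leaves open what the optimal controls look like. The answer expected since \cite{bsw80} is that, after one initial jump, the control is continuous and reflects the state at the boundary of a waiting region. For planar Brownian motion and the Euclidean norm, \cite{ss89} proved this by establishing smooth fit, that is, twice continuous differentiability of the value function. In higher dimensions, \cite{kru00} characterized the optimal control by a modified Skorokhod problem that allows for jumps along the free boundary. The same notion is used in \cite{df23}, which treats scalar controls of multidimensional diffusions and surveys the characterization problem. Recent results on the regularity of value functions can be found in \cite{ffrr24,cq26}. These works concern Markovian models. The descriptions of optimal controls in non-Markovian models in \cite{bek04,ban05} rely on the order of the real line. We are not aware of earlier continuity results for vector-valued controls in non-Markovian models.

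The main result also removes the jumps from the Skorokhod problem of \cite{kru00}, and it does so for every $K$ and every, possibly singular, covariance matrix; see Theorem~\ref{thm:sko}. Smooth fit is not available in this generality. Already in the plane, there are norms for which the free boundary contains points from which it is optimal to jump. The optimally controlled state almost surely avoids such points after time zero.

The proof rests on two estimates over short time intervals. The first one comes from Malliavin differentiability of the minimizer, which we obtain by the coupling method used in \cite{gy21} for backward stochastic differential equations. It is a quantitative form of the fact that a Malliavin differentiable indicator function is constant \cite[Proposition~1.2.6]{nua06}, and it shows that a jump time would have to be almost deterministic on small scales. The second estimate excludes such jump times by changing the speed of the Brownian motion. It is a stochastic counterpart of the inner variations used in \cite{val15,cl24} to extend the theorem of \cite{ccn07} that total variation denoising creates no new discontinuities. Both estimates use that $K$ and $S$ are deterministic.

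The material is arranged in three sections and an appendix. Section~\ref{sec:problem} sets up the problem and proves Malliavin differentiability of the minimizer. Section~\ref{sec:cont} contains the two estimates and the main result. Section~\ref{sec:refl} applies it to the control of Brownian motion.

\section{The control problem}\label{sec:problem}

Let $W$ be an $m$-dimensional Brownian motion, $(\F_t)_{t\ge0}$ its augmented filtration and $\F=\F_\infty$. We write $E_t$ for the conditional expectation given $\F_t$. Fix $T\in(0,\infty]$ and $\rho\ge0$, with $\rho>0$ if $T=\infty$, and set $\gamma_t:=e^{-\rho t}$ and $d\mu:=\gamma_tdt$. The symbol $H$ stands for the space of square $\mu$-integrable functions on $[0,T)$ with values in a Euclidean space of vectors or matrices that will be clear from the context. Its norm is denoted by $\|\cdot\|$. The predictable processes in $L^2(\Omega;H)$ form a closed subspace $\LL^2$.

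Let $K$ and $S$ be closed convex subsets of $\reals^d$ with $0\in\inte K$ and $0\in S$. The support function $\sigma(y):=\sup_{p\in K}p\cdot y$ is then bounded from below by a positive multiple of $|y|$. It may take the value $+\infty$, so monotone controls are included. Let $\X$ be the set of left-continuous functions $y:[0,T)\to S$ of locally bounded variation with $y_0=0$. For $y\in\X$, we denote by $dy$ the measure with $y_t=dy([0,t))$, by $|dy|$ its total variation and by $\sigma(dy)$ the measure $\sigma(dy/|dy|)|dy|$. The jumps of $y$ are $\Delta y_t:=y_{t+}-y_t$.

Throughout, $h:S\times\reals^n\to[0,\infty)$ is a continuous function for which there exist $\lambda,L>0$ such that $h(\cdot,z)-\frac\lambda2|\cdot|^2$ is convex, $h(0,z)\le L(1+|z|^2)$ and
\begin{equation}\label{eq:mixed}
|h(x,z)-h(x',z)-h(x,z')+h(x',z')|\le L|x-x'||z-z'|
\end{equation}
for all $x,x'\in S$ and $z,z'\in\reals^n$. The basic example is $h(x,z)=\ell(z-x)$, where $\ell\ge0$ is strongly convex and has a Lipschitz gradient. For quadratic $\ell$, this describes local mean--variance portfolio choice with frictionless optimum $Z$, transaction costs $\sigma$ and portfolio constraint $S$. Strong convexity at the point $x/2$ and \eqref{eq:mixed} with $x'=0$ give
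\begin{equation}\label{eq:growth}
\begin{aligned}
|x|^2&\le\tfrac4\lambda\,[h(x,z)+h(0,z)],\\
h(x,z)&\le h(x,z')+h(0,z)+L|x||z-z'|.
\end{aligned}
\end{equation}

\subsection{Existence and stability}

For $y,z\in H$, we define
\[
f(y,z):=\int h(y_t,z_t)d\mu+\int_{[0,T)}\gamma\,\sigma(dy)
\]
if $y$ has a representative in $\X$, and $f(y,z):=+\infty$ otherwise. The function $f$ is lower semicontinuous (lsc). For the first term, this is Fatou's lemma. If $y^k\to y$ in $H$ and the second term stays bounded, then, by Helly's theorem, $y$ has a representative in $\X$ and $dy^k\to dy$ vaguely. It remains to note that, for every relatively open $O\subseteq[0,T)$,
\begin{equation}\label{eq:sup}
\int_O\gamma\,\sigma(dy)=\sup\left\{\int\gamma v\cdot dy\;\middle|\;v\in C_c(O;\reals^d),\ v_t\in K\ \forall t\right\};
\end{equation}
see \cite{roc71}. Clearly, $f(\cdot,z)-\frac\lambda2\|\cdot\|^2$ is convex and, by \eqref{eq:mixed},
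\begin{equation}\label{eq:cross}
f(y,z')+f(y',z)\le f(y,z)+f(y',z')+L\|y-y'\|\|z-z'\|.
\end{equation}

\begin{lemma}\label{lem:min}
For every $Z\in\LL^2$, the functional $Ef(\cdot,Z)$ has a unique minimizer $x$ in $\LL^2$. Let $(\G_t)$ be a filtration, possibly on an extension of the probability space, in which $W$ is a Brownian motion. If $y$ is $(\G_t)$-adapted, has paths in $\X$ and agrees with $x$ on $[0,s]$, then
\[
E[f(y,Z)\mid\G_s]\ge E\left[f(x,Z)+\tfrac\lambda2\|y-x\|^2\;\middle|\;\G_s\right].
\]
\end{lemma}

\begin{proof}
The functional is lsc, strongly convex and finite at the origin, so it has a unique minimizer. Its version with paths in $\X$ is adapted, since $x_t$ is the limit of the averages of $x$ over $[t-\epsilon,t]$.

Let $y$ be $(\G_t)$-adapted with $Ef(y,Z)<\infty$. By \eqref{eq:growth}, $E\|y\|^2<\infty$. The increments of $W$ after $t$ are independent of $\G_t$, so $E[y_t\mid\F]=E_ty_t$ and $E[y\mid\F]\in\LL^2$. Jensen's inequality gives $Ef(y,Z)\ge Ef(E[y\mid\F],Z)\ge Ef(x,Z)$. Thus $x$ is also optimal among $(\G_t)$-adapted processes and, by strong convexity,
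\[
Ef(y,Z)\ge Ef(x,Z)+\tfrac\lambda2E\|y-x\|^2.
\]
The claim follows by applying this to $\one_Ay+\one_{A^c}x$ with $A\in\G_s$.
\end{proof}

From now on, $x$ denotes the minimizer with paths in $\X$.

\subsection{Malliavin differentiability}

We denote by $\DD^{1,2}(H)$ the domain of the Malliavin derivative $D$ in $L^2(\Omega;H)$; see Appendix~\ref{app:mal}. Thus, $D_sZ$ is the random element $t\mapsto D_sZ_t$ of $H$. It measures the effect of the noise at time $s$ on the whole future of $Z$.

\begin{theorem}\label{thm:mal}
If $Z\in\LL^2\cap\DD^{1,2}(H)$, then $x\in\DD^{1,2}(H)$ and, for almost every $s$,
\[
E_s\|D_sx\|^2\le\frac{L^2}{\lambda^2}E_s\|D_sZ\|^2\quad P\text{-a.s.}
\]
\end{theorem}

\begin{proof}
Let $I$ be an interval with left endpoint $a$ and let $W'$ be an independent copy of $W$. Define $\tilde W$ by $d\tilde W=\cos\alpha\,dW+\sin\alpha\,dW'$ on $I$ and $d\tilde W=dW$ elsewhere. Given a functional $F$ of $W$, let $\tilde F$ be the same functional of $\tilde W$. Both $W$ and $\tilde W$ are Brownian motions in the filtration $(\G_t)$ of $(W,W')$, and $\tilde x=x$ on $[0,a]$. We apply Lemma~\ref{lem:min} to $(W,Z)$ with $y=\tilde x$ and to $(\tilde W,\tilde Z)$ with $y=x$. Adding the two inequalities and using \eqref{eq:cross}, we get
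\[
\lambda E[\|x-\tilde x\|^2\mid\G_a]\le LE[\|x-\tilde x\|\|Z-\tilde Z\|\mid\G_a].
\]
By the Cauchy--Schwarz inequality,
\[
E\|\zeta x-\zeta\tilde x\|^2\le\frac{L^2}{\lambda^2}E\|\zeta Z-\zeta\tilde Z\|^2
\]
for every bounded $\F_a$-measurable $\zeta$. Note that $\tilde\zeta=\zeta$.

We now divide by $\alpha^2$, let $\alpha\to0$ and use \eqref{eq:rot} in the appendix. The choice $I=[0,\infty)$ and $\zeta=1$ shows that $x\in\DD^{1,2}(H)$. If $\zeta$ is smooth and cylindrical, then $D_s\zeta=0$ for $s>a$, so
\[
E\left[\zeta^2\int_I\|D_sx\|^2ds\right]\le\frac{L^2}{\lambda^2}E\left[\zeta^2\int_I\|D_sZ\|^2ds\right].
\]
By approximation, this holds for all bounded $\F_a$-measurable $\zeta$. The corresponding inequality between the two measures on $\Omega\times[0,\infty)$ thus holds on the predictable $\sigma$-algebra, which proves the claim.
\end{proof}

\section{Continuity of the minimizer}\label{sec:cont}

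In this section, we fix an interval $[t_0,t_1]\subset[0,T)$ and work under the following.

\begin{assumption}\label{ass}
We have $Z\in\LL^2\cap\DD^{1,2}(H)$, the processes $s\mapsto Z_s\in\reals^n$ and $s\mapsto D_sZ\in H$ are continuous on $[t_0,t_1]$, and
\[
\Lambda:=\sup_{s\in[t_0,t_1]}\left(|Z_s|^2+\|D_sZ\|^2\right)
\]
is integrable.
\end{assumption}

Fix $\kappa>0$, let $Q$ be the continuous martingale $Q_t:=E_t[f(x,Z)+\Lambda]$ and let
\[
\tau:=\inf\{t\ge0\mid Q_t\ge\kappa\}.
\]
Fix also $r>0$ and a smooth function $\chi:\reals^d\to[0,1]$ such that $\chi(a)=0$ for $|a|\le r$ and $\chi(a)=1$ for $|a|\ge2r$.

Given an interval $I=[s,s+\delta]\subseteq[t_0,t_1]$, let $\phi(t)$ be the distance from $t$ to $\reals\setminus I$ and let
\[
\psi_\theta(t):=t+\theta\phi(t),\quad\theta\in[0,\tfrac12].
\]
Each $\psi_\theta$ maps $I$ onto itself, is the identity outside $I$ and satisfies $\frac12\le\psi_\theta'\le\frac32$. Jumps will be detected by the random variables
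\begin{align*}
G_I&:=\frac1\delta\int_I\left[\chi(x_{\psi_{1/2}(t)}-x_s)-\chi(x_t-x_s)\right]dt,\\
M_I&:=\frac1\delta\int_I|\nabla\chi(x_t-x_s)|^2dt.
\end{align*}
Indeed, suppose that $\chi(x_t-x_s)=\one_{\{t>u\}}$ on $I$ for some $u$ in the middle half $[s+\delta/4,s+3\delta/4]$ of $I$. Then $M_I=0$ while
\begin{equation}\label{eq:detect}
G_I=\frac{u-\psi_{1/2}^{-1}(u)}{\delta}=\frac{u-s}{3\delta}\ge\frac1{12}.
\end{equation}
Sections~\ref{ssec:var} and \ref{ssec:time} bound the conditional variance and the conditional mean of $G_I$ in terms of $M_I$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the data of the problem and on $t_1$, $\kappa$ and $\chi$, but not on $I$.

\subsection{Variance bound}\label{ssec:var}

\begin{lemma}\label{lem:var}
For every $A\in\F_s$,
\[
E\left[\one_{A\cap\{s+\delta\le\tau\}}|G_I-E_sG_I|^2\right]\le CE[\one_AM_I].
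\]
\end{lemma}

\begin{proof}
Let $G$ and $M$ be defined like $G_I$ and $M_I$, but with a constant $a\in\reals^d$ in place of $x_s$. It suffices to prove the inequality for these, with $C$ independent of $a$. It then extends to $\F_s$-measurable simple $a$ by additivity in $A$, and to $a=x_s$ by bounded convergence.

A change of variables gives $G=\frac1\delta\int_Iw_t\chi(x_t-a)dt$, where $w=(\psi_{1/2}^{-1})'-1$ satisfies $|w|\le1$. By Theorem~\ref{thm:mal} and the chain rule,
\[
D_uG=\frac1\delta\int_Iw_t\nabla\chi(x_t-a)^\top D_ux_t\,dt,
\]
so $|D_uG|\le C\delta^{-1/2}M^{1/2}\|D_ux\|$. Using the conditional Cauchy--Schwarz inequality and Theorem~\ref{thm:mal} again, we get
\[
|E_uD_uG|^2\le\frac C\delta E_u[M]\,E_u\|D_ux\|^2\le\frac C\delta E_u[M]\,Q_u
\]
for almost every $u\in I$. Since $G$ is $\F_{s+\delta}$-measurable, the Clark--Ocone formula gives
\[
G-E_sG=\int_I\one_{\{u<\tau\}}E_u[D_uG]\,dW_u\quad\text{on }\{s+\delta\le\tau\}.
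\]
As $Q_u\le\kappa$ for $u<\tau$, the claim follows from the It\^o isometry.
\end{proof}

\subsection{Time changes}\label{ssec:time}

Continuity of $DZ$ implies that, to first order, $Z$ depends on the noise in a short interval only through its total increment. To make this precise, let $\F^I$ be the $\sigma$-algebra generated by $\F_s$ and the increments of $W$ after $s+\delta$. Set $\Theta_I:=E[D_sZ\mid\F^I]$, define $R_I$ by
\begin{equation}\label{eq:lin}
Z=E[Z\mid\F^I]+\Theta_I(W_{s+\delta}-W_s)+R_I
\end{equation}
and let
\[
\epsilon_I:=\delta+\frac1\delta E_s\left[\|R_I\|^2+\int_I|Z_t-Z_s|^2dt\right].
\]
We denote by $\I_\delta$ the family of those intervals $[j\delta/2,j\delta/2+\delta]$, $j=0,1,\ldots$, that are contained in $[t_0,t_1]$. The proof of the next lemma is postponed to the appendix.

\begin{lemma}\label{lem:lin}
As $\delta\to0$, $\max_{I\in\I_\delta}\epsilon_I\to0$ in probability.
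\end{lemma}

The following is the central estimate. Its proof joins $x$ to a time-changed copy of itself by a chain of minimizers whose consecutive members are close in $\LL^2$.

\begin{lemma}\label{lem:time}
There is a constant $C_0$, independent of $I$, such that
\[
|E_sG_I|\le C_0\left(\sqrt{E_sM_I}+\sqrt{\epsilon_I}\right)\quad\text{on }\{s<\tau\}.
\]
\end{lemma}

\begin{proof}
All estimates below are on the set $\{s<\tau\}$, where $E_sf(x,Z)$, $E_s\Lambda$, $|Z_s|$ and $|x_s|$ are bounded by constants. We begin by showing that
\[
\Psi(y):=\int_Ih(y_t,Z_s)dt+\delta\int_I\sigma(dy)
\]
satisfies $E_s\Psi(x)\le C\delta$. The bound for the second term is clear. For the first one, consider the process that equals $x_s$ on $I$ and $x$ elsewhere. Since $\sigma$ is sublinear and $\gamma$ is nonincreasing, its cost of control does not exceed that of $x$. Thus, by Lemma~\ref{lem:min} and \eqref{eq:growth},
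\[
E_s\int_Ih(x_t,Z_t)d\mu\le E_s\int_Ih(x_s,Z_t)d\mu\le C\delta.
\]
This suffices, since \eqref{eq:growth} also gives $h(x_t,Z_s)\le C(h(x_t,Z_t)+1+\Lambda)$ for $t\in I$.

Next, we construct the chain. The process
\[
W^\theta_t:=\int_0^{\psi_\theta^{-1}(t)}\sqrt{\psi_\theta'}\,dW
\]
is a Brownian motion in the filtration $(\F_{\psi_\theta^{-1}(t)})$ and it has the same increments as $W$ outside $I$. Given a functional $F$ of $W$, let $F^\theta$ be the same functional of $W^\theta$. We have $E_sF^\theta=E_sF$, and $F^\theta=F$ if $F$ is $\F^I$-measurable. The process
\[
y^\theta_t:=x^\theta_{\psi_\theta(t)}
\]
is $(\F_t)$-adapted, has paths in $\X$ and agrees with $x$ on $[0,s]$. A change of variables gives
\begin{equation}\label{eq:law}
E_s\Psi(y^\theta)\le2E_s\Psi(x)\le C\delta,\qquad
\frac1\delta E_s\int_I|\nabla\chi(y^\theta_t-x_s)|^2dt\le2E_sM_I.
\end{equation}
Let
\[
f_\theta(y):=f(y\circ\psi_\theta^{-1},Z^\theta)=\int\gamma_{\psi_\theta}\psi_\theta'\,h(y_t,Z^\theta_{\psi_\theta(t)})dt+\int\gamma_{\psi_\theta}\sigma(dy).
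\]
Lemma~\ref{lem:min}, applied to $(W^\theta,Z^\theta)$, shows that
\begin{equation}\label{eq:opt}
E_sf_\theta(y)\ge E_s\left[f_\theta(y^\theta)+c\|y-y^\theta\|^2\right]
\end{equation}
for every $(\F_t)$-adapted $y$ that has paths in $\X$ and agrees with $x$ on $[0,s]$. Here $c$ does not depend on $\theta$.

We now isolate the part of $f_\theta$ that is linear in $\theta$. On $I$, we have $\gamma_{\psi_\theta}=\gamma(1-\rho\theta\phi+O(\delta^2))$ and $\gamma_{\psi_\theta}\psi_\theta'=\gamma(1+\theta\phi'+O(\delta))$. Let $\hat Z^\theta$ be equal to $Z_s$ on $I$ and to $Z^\theta$ elsewhere. For $y$ of finite cost,
\[
f_\theta(y)=f(y,\hat Z^\theta)+\theta\Phi(y)+B_\theta(y)+e_\theta(y),
\]
where
\begin{align*}
\Phi(y)&:=\int_I\phi'h(y_t,Z_s)d\mu-\rho\int_I\phi\gamma\,\sigma(dy),\\
B_\theta(y)&:=\int_I\gamma_{\psi_\theta}\psi_\theta'\left[h(y_t,Z^\theta_{\psi_\theta(t)})-h(y_t,Z_s)\right]dt
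\end{align*}
and $|e_\theta(y)|\le C\delta\Psi(y)$. Moreover, $|\Phi(y)|\le C\Psi(y)$ and, by \eqref{eq:mixed},
\[
|B_\theta(y)-B_\theta(y')|\le Cb_\theta\|y-y'\|,\quad\text{where }b_\theta^2:=\int_I|Z^\theta_t-Z_s|^2dt.
\]

Let $N$ be a positive integer, $\theta_i:=i/(2N)$ and $y^i:=y^{\theta_i}$ for $i=0,\ldots,N$. We use \eqref{eq:opt} for $\theta_i$ with $y=y^{i+1}$ and for $\theta_{i+1}$ with $y=y^i$. Adding the two inequalities and using \eqref{eq:cross} and \eqref{eq:law}, we get
\begin{multline}\label{eq:step}
2cE_s\|y^i-y^{i+1}\|^2\le\frac1{2N}E_s[\Phi(y^i)-\Phi(y^{i+1})]+C\delta^2\\
+CE_s\left[\|y^i-y^{i+1}\|\left(\|Z^{\theta_i}-Z^{\theta_{i+1}}\|+b_{\theta_i}+b_{\theta_{i+1}}\right)\right].
\end{multline}
Here $E_sb_\theta^2\le\delta\epsilon_I$ and, by \eqref{eq:lin},
\[
Z^{\theta_i}-Z^{\theta_{i+1}}=\Theta_I\int_I\left(\sqrt{\psi_{\theta_i}'}-\sqrt{\psi_{\theta_{i+1}}'}\right)dW+R_I^{\theta_i}-R_I^{\theta_{i+1}}.
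\]
The Wiener integral is independent of $\F^I$, its integrand is bounded by $1/N$, and $E_s\|\Theta_I\|^2\le E_s\Lambda$. Hence
\[
E_s\|Z^{\theta_i}-Z^{\theta_{i+1}}\|^2\le C\delta(N^{-2}+\epsilon_I).
\]
We apply Young's inequality to the last term of \eqref{eq:step} and sum over $i$. The terms involving $\Phi$ telescope, and their sum is at most $C\delta/N$ by \eqref{eq:law}. Thus, with $C$ independent of $N$,
\begin{equation}\label{eq:chain}
\sum_{i=0}^{N-1}d_i\le C(N^{-1}+N\epsilon_I),\quad\text{where }d_i:=\frac1\delta E_s\int_I|y^i_t-y^{i+1}_t|^2dt.
\end{equation}

Finally, $y^0=x$ and
\[
E_sG_I=\frac1\delta E_s\int_I\left[\chi(y^N_t-x_s)-\chi(y^0_t-x_s)\right]dt.
\]
Since $|\chi(a')-\chi(a)|\le|\nabla\chi(a)||a'-a|+C|a'-a|^2$, the Cauchy--Schwarz inequality, \eqref{eq:law} and \eqref{eq:chain} give
\begin{align*}
|E_sG_I|&\le\sum_{i=0}^{N-1}\left(\sqrt{2d_iE_sM_I}+Cd_i\right)\\
&\le C\sqrt{(1+N^2\epsilon_I)E_sM_I}+C(N^{-1}+N\epsilon_I).
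\end{align*}
Outside a null set, this holds for all $N$ simultaneously. Where $\epsilon_I\le1$, we take $N=\lceil\epsilon_I^{-1/2}\rceil$. Elsewhere, the claim follows from $|G_I|\le1$.
\end{proof}

\subsection{Absence of jumps}

For short intervals, $M_I$ vanishes unless $x$ has a jump of size between $r$ and $2r$ in $I$. In a Brownian filtration, such jumps can be told apart from the larger ones in advance. Combining this with the two estimates gives the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the minimizer $x$ is almost surely continuous on $(t_0,t_1)$.
\end{theorem}

\begin{proof}
Since $|dx|([0,t_1])$ is integrable,
\[
\nu(B):=E\,\#\{t\in[t_0,t_1]\mid(\omega,t)\in B,\ |\Delta x_t|\ge r\}
\]
defines a finite measure on $\Omega\times[t_0,t_1]$. Let $\beta$ be a bounded continuous adapted process. For $I=[s,s+\delta]\in\I_\delta$, define
\begin{align*}
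A_I&:=\{\beta_s>\tfrac12,\ s<\tau,\ C_0\sqrt{\epsilon_I}\le\tfrac1{24}\}\in\F_s,\\
A_I'&:=A_I\cap\{s+\delta\le\tau,\ G_I\ge\tfrac1{12}\}.
\end{align*}
By Lemma~\ref{lem:time}, on $A_I'$ we have either $|G_I-E_sG_I|\ge\frac1{48}$ or $C_0\sqrt{E_sM_I}\ge\frac1{48}$. Chebyshev's inequality and Lemma~\ref{lem:var} give $P(A_I')\le CE[\one_{A_I}M_I]$, so
\begin{equation}\label{eq:union}
P\left(\bigcup_{I\in\I_\delta}A_I'\right)\le CE\sum_{I\in\I_\delta}\one_{\{\beta_s>1/2\}}M_I,
\end{equation}
where $C$ depends on neither $\delta$ nor $\beta$. We let $\delta\to0$ along a sequence for which the convergence in Lemma~\ref{lem:lin} is almost sure.

Consider first the right side of \eqref{eq:union} and fix a path. When $\delta$ is small, every $I$ with a nonzero summand contains a time $u$ with $r\le|\Delta x_u|\le2r$ and $\beta_u\ge\frac12$. To see this, take a sequence of such intervals with lengths tending to zero and with left endpoints $s_k$. They contain points $u_k$ with $r\le|x_{u_k}-x_{s_k}|\le2r$. Along a subsequence, $s_k$ and $u_k$ converge to some $u$, and $|dx|([s_k,u_k)\setminus\{u\})\to0$. Hence $u\in[s_k,u_k)$ for large $k$, and $u$ has the stated properties. Now, $M_I$ is bounded and each time belongs to at most three intervals of $\I_\delta$. Moreover, $M_I=0$ unless $|dx|(I)\ge r$, so the sum is dominated by $C|dx|([0,t_1])$. By Fatou's lemma, the upper limit of the right side of \eqref{eq:union} is at most
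\[
C\nu(|\Delta x|\le2r,\ \beta\ge\tfrac12).
\]

As to the left side, consider a path with $\tau>t_1$ and with a time $u\in(t_0,t_1)$ at which $|\Delta x_u|>2r$ and $\beta_u>\frac12$. For small $\delta$, the time $u$ lies in the middle half of some $I\in\I_\delta$, and $\chi(x_t-x_s)=\one_{\{t>u\}}$ on that interval. By \eqref{eq:detect}, almost every such path belongs to the union in \eqref{eq:union} for all sufficiently small $\delta$ in our sequence. Therefore,
\begin{align*}
P\Big(\tau>t_1,\ \sup_{t_0<u<t_1}|\Delta x_u|>2r\Big)
&\le\nu(|\Delta x|>2r,\ \beta\le\tfrac12)\\
&\qquad+C\nu(|\Delta x|\le2r,\ \beta\ge\tfrac12)\\
&\le C\int\left|\beta-\one_{\{|\Delta x|>2r\}}\right|d\nu.
\end{align*}

The process $\Delta x$ is optional. In a Brownian filtration, all martingales are continuous and, consequently, every optional process is predictable; see \cite[Sections~IV.5 and V.3]{ry99}. The predictable $\sigma$-algebra is generated by the bounded continuous adapted processes so, by the monotone class theorem, the last integral can be made arbitrarily small by the choice of $\beta$. The probability on the left is thus zero. Letting $\kappa\to\infty$ and $r\to0$ completes the proof.
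\end{proof}

Assumption~\ref{ass} is easy to verify for diffusions. No ellipticity is required.

\begin{corollary}\label{cor:sde}
Let $T<\infty$ and $dZ_t=b(t,Z_t)dt+a(t,Z_t)dW_t$, where $b$ and $a$ are continuous on $[0,T]\times\reals^n$ and have bounded continuous derivatives with respect to the second argument. Then $x$ is almost surely continuous on $(0,T)$.
\end{corollary}

\begin{proof}
We have $D_sZ_t=J_tJ_s^{-1}a(s,Z_s)\one_{\{s\le t\}}$, where $J$ is the solution of the linearized equation; see \cite[Sections~2.2 and 2.3]{nua06}. The processes $Z$, $J$ and $J^{-1}$ are continuous and their suprema have moments of all orders. Thus Assumption~\ref{ass} holds on every $[0,t_1]$.
\end{proof}

The next corollary covers Riemann--Liouville fractional Brownian motions of all Hurst indices, as well as moving averages and delayed signals.

\begin{corollary}\label{cor:gauss}
Let $T<\infty$ and $Z_t=z_t+\int_0^tk(t-s)dW_s$, where $z$ and $k$ are deterministic and $k$ is square integrable. If $Z$ is continuous on $[0,T]$, then $x$ is almost surely continuous on $(0,T)$.
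\end{corollary}

\begin{proof}
The supremum of a continuous Gaussian process is square integrable, and $D_sZ=k(\cdot-s)\one_{(s,T)}$ is continuous in $s$ by the continuity of translations in $L^2$.
\end{proof}

Continuity improves the convergence of approximate solutions, such as nearly optimal strategies that trade at discrete times or at a finite rate.

\begin{corollary}
Let Assumption~\ref{ass} hold and let $y^k$ be adapted processes with paths in $\X$ such that $Ef(y^k,Z)\to Ef(x,Z)$. Then $y^k\to x$ in probability, uniformly on compact subsets of $(t_0,t_1)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:min}, $y^k\to x$ in $\LL^2$. Since $f$ is lsc and nonnegative, $(f(x,Z)-f(y^k,Z))^+\to0$ in $L^1$, and hence $f(y^k,Z)\to f(x,Z)$ in $L^1$. Passing to subsequences, we may assume that $\|y^k-x\|\to0$ and $f(y^k,Z)\to f(x,Z)$ almost surely. Let $J\subset(t_0,t_1)$ be a compact interval. The running cost is lsc and, by \eqref{eq:sup}, so is the cost of control outside $J$. Thus $\limsup\int_J\gamma\,\sigma(dy^k)\le\int_J\gamma\,\sigma(dx)$. By Theorem~\ref{thm:main}, the right side is small when $J$ is short. The $y^k$ are therefore asymptotically equicontinuous, and convergence in $H$ implies locally uniform convergence.
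\end{proof}

Strong convexity cannot be dispensed with. When $h$ is linear in $x$, $S=[0,1]$ and $K=(-\infty,1]$, the problem is one of randomized optimal stopping. The following example shows that the continuity of $DZ$ is needed as well. Optimality is verified by exhibiting a dual quasimartingale, in the spirit of \cite{pp18}.

\begin{example}\label{ex:vol}
Identify $\reals^2$ with the complex plane. Let $m=1$, $T=\infty$, $\rho=1$, $S=\reals^2$, $h(x,z)=\frac12|z-x|^2$ and $\sigma=|\cdot|$. Given a nonincreasing left-continuous function $a:[0,\infty)\to[0,1]$, set $\alpha:=1+a^2/2$ and
\[
v_t:=\exp\left(i\int_0^ta\,dW\right),\quad Z_t:=\alpha_0+\int_0^t\alpha\,dv,\quad x_t:=-\int_{[0,t)}v\,d\alpha.
\]
Integration by parts gives $Z-x=\alpha v$. Since the drift of $\gamma v$ is $-\gamma\alpha v$, we have $\gamma_tv_t=E_t\int_t^\infty(Z-x)d\mu$. Thus, for every adapted $y$ of finite expected cost,
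\[
E\int(Z-x)\cdot y\,d\mu=E\int\gamma v\cdot dy\le E\int\gamma|dy|,
\]
with equality for $y=x$. Together with $h(y,Z)\ge h(x,Z)-(Z-x)\cdot(y-x)$, this shows that $x$ is the minimizer.

Here $Z$ is a bounded It\^o process with bounded coefficients. Its Malliavin derivative $D_sZ=ia_s(Z-x_s)\one_{(s,\infty)}$ is bounded, and it is continuous wherever $a$ is. On the other hand, $|dx|=-\frac12d(a^2)$, so $x$ jumps exactly when $a$ does. For $a=\one_{[0,1]}$, the target is $Z_t=\frac32e^{iW_{t\wedge1}}$ and the optimal control consists of the single jump $\frac12e^{iW_1}$ at time $1$. Taking for $a$ a continuous function that is not H\"older continuous, one also sees that Assumption~\ref{ass} does not imply H\"older continuity of $x$.
\end{example}

\section{Optimal reflection}\label{sec:refl}

We now specialize to the classical problem where $T=\infty$, $S=\reals^d$, $h(x,z)=\ell(z-x)$ and
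\[
Z_t=z+bt+\Sigma W_t.
\]
Here $\ell\ge0$ is strongly convex with modulus $\lambda$ and has a Lipschitz gradient, $b\in\reals^d$ and $\Sigma$ is an arbitrary $d\times m$ matrix. Since $D_sZ=\Sigma\one_{(s,\infty)}$, Assumption~\ref{ass} holds on every compact interval. We denote the optimal state by $X:=Z-x$ and the optimal value by $u(z)$.

\subsection{The value function}

We start with some standard observations; compare \cite{mt89}. The function $u$ is convex. Using the same control for the initial states $z$ and $z\pm e$ gives $u(z+e)+u(z-e)-2u(z)\le C|e|^2$, so $u$ has a Lipschitz gradient. Adding an initial jump to a control gives
\begin{equation}\label{eq:push}
u(z+y)\le u(z)+\sigma(y),
\end{equation}
so $\nabla u$ takes values in $K$. The \emph{waiting region} is the open set
\[
\CC:=\{z\mid\nabla u(z)\in\inte K\}.
\]

By Lemma~\ref{lem:min} and \eqref{eq:cross}, the minimizer is a Lipschitz function of $z$ with values in $\LL^2$, so it has a jointly measurable version. Any control can thus be continued optimally after a bounded stopping time $\vartheta$. By uniqueness, $x_{\vartheta+\cdot}-x_\vartheta$ is the minimizer for the initial state $X_\vartheta$ and the Brownian motion $W_{\vartheta+\cdot}-W_\vartheta$. In particular, the process
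\[
U_t(y):=\int_0^t\ell(Z-y)d\mu+\int_{[0,t)}\gamma\,\sigma(dy)+\gamma_tu(Z_t-y_t)
\]
is a martingale when $y=x$.

By Blumenthal's law, $\pi(z):=X_{0+}$ is deterministic. Let
\[
\Gamma:=\{z\mid\pi(z)=z\}
\]
be the set of initial states from which the optimal control does not jump. We also define
\[
\A_tu(z):=\frac{Eu(Z_t)-u(z)}t\quad\text{and}\quad\A u(z):=\lim_{t\to0}\A_tu(z)
\]
whenever the limit exists. At points where $u$ is twice differentiable, $\A u=b\cdot\nabla u+\frac12\operatorname{tr}(\Sigma^\top\nabla^2u\,\Sigma)$.

\begin{lemma}\label{lem:gamma}
For every $z$, we have $\pi(z)\in\Gamma$, $\nabla u(\pi(z))=\nabla u(z)$ and
\begin{equation}\label{eq:pi}
u(z)=u(\pi(z))+\sigma(z-\pi(z)).
\end{equation}
The mapping $\nabla u$ is injective on $\Gamma$ and maps $\CC$ onto $\inte K$. Moreover, $\CC\subseteq\Gamma\subseteq\cl\CC$ and
\[
\Gamma=\{z\mid\A u(z)\text{ exists and equals }\rho u(z)-\ell(z)\}.
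\]
\end{lemma}

\begin{proof}
Removing the initial jump $y=z-\pi(z)$ from $x$ gives a control for $\pi(z)$ with cost $u(z)-\sigma(y)$. By \eqref{eq:push}, this control is optimal, which proves \eqref{eq:pi} and $\pi(z)\in\Gamma$. The function $u(\cdot+y)-u$ is thus maximized at $\pi(z)$, so $\nabla u(\pi(z))=\nabla u(z)$. By convexity, $\nabla u(z)\cdot y\ge\sigma(y)$, which forces $y=0$ if $z\in\CC$.

If $\nabla u(z)=\nabla u(z')$, then $u$ is affine between $z$ and $z'$. Averaging the two optimal controls and using the strict convexity of $\ell$, we see that the optimal states coincide for $t>0$. Hence $\pi(z)=\pi(z')$, which proves injectivity. For $p\in K$, we have $\int\gamma\,\sigma(dx)\ge\rho\int p\cdot x\,d\mu$, so
\[
u(z)\ge E\int[\ell(X)-\rho p\cdot X+\rho p\cdot Z]d\mu\ge p\cdot z+\frac{p\cdot b-\ell^*(\rho p)}\rho,
\]
where $\ell^*$ is the conjugate of $\ell$. It follows that $z\mapsto u(z)-p\cdot z$ is coercive for $p\in\inte K$, and so $\nabla u(\CC)=\inte K$.

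Given $a\in\Gamma$, let $p=\nabla u(a)$ and choose $z_\epsilon\in\CC$ with $\nabla u(z_\epsilon)=(1-\epsilon)p$. The point $z_\epsilon$ minimizes $(1-\epsilon)(u(z)-p\cdot z)+\epsilon u(z)$ while $a$ minimizes the first term, so $u(z_\epsilon)\le u(a)$. As $\epsilon\to0$, the $z_\epsilon$ thus have a cluster point $z$ with $\nabla u(z)=p$ and $u(z)\le u(a)$. Then $\pi(z)=a$ and, by \eqref{eq:pi}, $z=a$. Hence $a\in\cl\CC$.

To prove the last claim, we apply Lemma~\ref{lem:min} to the control that vanishes on $[0,t]$ and continues optimally. This gives
\[
E\int_0^t\ell(Z)d\mu+\gamma_tEu(Z_t)\ge u(z)+\frac\lambda2E\int_0^t|x|^2d\mu.
\]
On the other hand, \eqref{eq:push} and the inequality $\int_{[0,t)}\gamma\,\sigma(dx)\ge\gamma_t\sigma(x_t)$ give
\[
u(z)=EU_t(x)\ge E\int_0^t\ell(X)d\mu+\gamma_tEu(Z_t).
\]
Dividing by $t$ and using Fatou's lemma, we get
\begin{equation}\label{eq:gen}
\begin{aligned}
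\liminf_{t\to0}\A_tu(z)&\ge\rho u(z)-\ell(z)+\tfrac\lambda2|z-\pi(z)|^2,\\
\limsup_{t\to0}\A_tu(z)&\le\rho u(z)-\ell(\pi(z)),
\end{aligned}
\end{equation}
which implies the stated expression for $\Gamma$.
\end{proof}

\subsection{The Skorokhod problem}

We denote the normal cone of $K$ at $p\in K$ by $N_K(p):=\{y\mid p\cdot y=\sigma(y)\}$. Let $z\in\Gamma$. A \emph{solution of the Skorokhod problem} is a continuous process $y$ with paths in $\X$, adapted to some filtration in which $W$ is a Brownian motion, such that $Y:=Z-y$ almost surely satisfies
\begin{align}
Y_t&\in\Gamma\quad\forall t\ge0,\label{eq:sk1}\\
dy/|dy|&\in N_K(\nabla u(Y))\quad|dy|\text{-a.e.}\label{eq:sk2}
\end{align}
In particular, $Y$ stays in the closure of the waiting region and $y$ acts only when $Y$ is on its boundary.

\begin{theorem}\label{thm:sko}
For every $z\in\Gamma$, the minimizer $x$ solves the Skorokhod problem, and every solution is indistinguishable from $x$. For $z\notin\Gamma$, the optimal state jumps to $\pi(z)\in\Gamma$ at time zero and then follows the solution for $\pi(z)$.
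\end{theorem}

\begin{proof}
The last claim follows from the first one and the proof of Lemma~\ref{lem:gamma}, so let $z\in\Gamma$. By Theorem~\ref{thm:main}, $x$ is continuous on $[0,\infty)$. For a bounded stopping time $\vartheta$, the minimizer $x_{\vartheta+\cdot}-x_\vartheta$ thus has no initial jump, which means that $X_\vartheta\in\Gamma$ almost surely. Since $\Gamma$ is a Borel set by Lemma~\ref{lem:gamma}, the optional section theorem shows that $X$ satisfies \eqref{eq:sk1}.

We show next that every continuous adapted $y$ that has paths in $\X$ and satisfies \eqref{eq:sk1} obeys the It\^o formula
\begin{equation}\label{eq:ito}
du(Y)=(\rho u-\ell)(Y)dt+\nabla u(Y)\cdot(\Sigma dW-dy).
\end{equation}
Let $q(a,e):=u(a+e)-u(a)-\nabla u(a)\cdot e$. Then $q(a,0)=0$ and
\[
|q(a,e)-q(a,e')|\le C|e-e'|(|e|+|e'|).
\]
The It\^o integral of a continuous adapted process $g$ with respect to the continuous semimartingale $Y$ is the limit in probability of $\frac1\epsilon\int_0^tg_s\cdot(Y_{s+\epsilon}-Y_s)ds$; see \cite{rv93}. Hence
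\[
u(Y_t)-u(z)-\int_0^t\nabla u(Y)\cdot dY=\lim_{\epsilon\to0}\frac1\epsilon\int_0^tq(Y_s,Y_{s+\epsilon}-Y_s)ds.
\]
On the right, the increments of $Y$ may be replaced by those of $Z$, since both processes are continuous and $\frac1\epsilon\int_0^t|y_{s+\epsilon}-y_s|ds\le|dy|([0,t+\epsilon])$. Each $q(Y_s,Z_{s+\epsilon}-Z_s)$ may then be replaced by its conditional expectation at time $s$. Indeed, the differences are $O(\epsilon)$ in $L^2$ and they are orthogonal for times more than $\epsilon$ apart, so the resulting error is $O(\sqrt\epsilon)$ in $L^2$. We are left with the integral of $\A_\epsilon u(Y_s)-b\cdot\nabla u(Y_s)$. This integrand is bounded and, by Lemma~\ref{lem:gamma}, it converges to $(\rho u-\ell-b\cdot\nabla u)(Y_s)$. This proves \eqref{eq:ito}.

It follows from \eqref{eq:ito} that
\[
U_t(y)=u(z)+\int_0^t\gamma\nabla u(Y)\cdot\Sigma dW+\int_0^t\gamma\,[\sigma(dy)-\nabla u(Y)\cdot dy].
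\]
The last term is nondecreasing, and it vanishes if and only if \eqref{eq:sk2} holds. Since $U(x)$ is a martingale, $x$ satisfies \eqref{eq:sk2}. Conversely, if $y$ solves the Skorokhod problem, then $U(y)$ is a nonnegative local martingale. As $u\ge0$, this gives $Ef(y,Z)\le u(z)$ and, by Lemma~\ref{lem:min}, $y=x$.
\end{proof}

If $u$ is twice continuously differentiable, Lemma~\ref{lem:gamma} gives $\Gamma=\cl\CC$. Our last example shows that this may fail even for standard Brownian motion and quadratic $\ell$. Theorem~\ref{thm:sko} therefore cannot be obtained from the principle of smooth fit.

\begin{example}\label{ex:fit}
Let $d=m=2$ and $Z=z+W$, let $\ell$ be any function as above and let
\[
K=\Big\{p\;\Big|\;\sum_{k=1}^\infty2^{-k}|e_k\cdot p|\le1\Big\},
\]
where $(e_k)$ is dense in the unit circle. The corners of $K$, that is, the points where $N_K$ has nonempty interior, are dense in its boundary. We claim that $\Gamma$ is not closed.

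Since $u$ is convex, $\A_tu\ge0$, so $\ell\le\rho u$ on $\Gamma$. Since $u$ is Lipschitz, $\Gamma$ is bounded. If $\Gamma$ were closed, $\nabla u$ would thus be a homeomorphism of $\Gamma$ onto $K$. For $a\in\Gamma$, convexity and \eqref{eq:push} show that $u$ is affine on $a+N_K(\nabla u(a))$. When $\nabla u(a)$ is a corner, $\A u=0$ in the interior of this cone, so \eqref{eq:gen} gives $\rho u\le\ell$ there, and hence at $a$. By density of the corners, $\A u=\rho u-\ell=0$ on $\Gamma\setminus\CC$.

For any $z\notin\CC$, we have $\pi(z)\in\Gamma\setminus\CC$, while \eqref{eq:push} and \eqref{eq:pi} give $\A_tu(z)\le\A_tu(\pi(z))$. Thus $\A u=0$ outside $\CC$ and, by convexity, $\nabla^2u=0$ almost everywhere there. Consequently, $\nabla u$ is constant outside a disc. This is impossible, since $\nabla u$ takes every value in the boundary of $K$ on an unbounded set.

There is thus a point of $\cl\CC$ that does not belong to $\Gamma$. The value function is not twice continuously differentiable near that point, and the optimal control started from it jumps. By Theorem~\ref{thm:sko}, the optimal state almost surely visits no such point at any positive time.
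\end{example}

\section{Appendix}

We collect here the facts from Malliavin calculus that were used above and give the remaining proof. A general reference is \cite[Chapter~1]{nua06}.

\subsection{Malliavin calculus}\label{app:mal}

A random variable is \emph{smooth and cylindrical} if it is a function of finitely many values of $W$ that is bounded together with all its derivatives. Every $F\in L^2(\Omega;H)$ has a chaos expansion with symmetric kernels $g_k$. It belongs to $\DD^{1,2}(H)$ if and only if $\sum_kk\,k!\int\|g_k\|^2<\infty$.

Let $I$ be an interval and let $\tilde F$ be as in the proof of Theorem~\ref{thm:mal}. Denote by $n_I(s_1,\ldots,s_k)$ the number of indices $j$ with $s_j\in I$. The It\^o isometry gives
\[
E\|F-\tilde F\|^2=2\sum_kk!\int\left(1-(\cos\alpha)^{n_I}\right)\|g_k\|^2.
\]
Since $(1-c^j)/(1-c)$ increases to $j$ as $c$ increases to $1$, monotone convergence yields
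\begin{equation}\label{eq:rot}
\lim_{\alpha\to0}\frac{E\|F-\tilde F\|^2}{\alpha^2}=\sum_kk!\int n_I\|g_k\|^2.
\end{equation}
For $I=[0,\infty)$, this is finite if and only if $F\in\DD^{1,2}(H)$. For such $F$ and any $I$, the right side equals $E\int_I\|D_sF\|^2ds$.

The \emph{chain rule} says that if $F\in\DD^{1,2}(H)$ and $g:H\to\reals$ has a bounded continuous derivative, then $g(F)\in\DD^{1,2}$ and $D_sg(F)=g'(F)D_sF$. The \emph{Clark--Ocone formula} says that $F=EF+\int E_u[D_uF]dW_u$. For $I=[s,s+\delta]$, it has the partial version
\[
F=E[F\mid\F^I]+\int_IE[D_uF\mid\F^I\vee\F_u]\,dW_u.
\]
For cylindrical $F$, this follows by freezing the increments of $W$ outside $I$, and the general case follows by density. By the It\^o isometry and Jensen's inequality, we thus have
\begin{equation}\label{eq:poin}
E_s\left\|F-E[F\mid\F^I]-\Theta(W_{s+\delta}-W_s)\right\|^2\le E_s\int_I\|D_uF-\Theta\|^2du
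\end{equation}
for every square integrable $\F^I$-measurable $\Theta$.

\subsection{Proof of Lemma~\ref{lem:lin}}

By Doob's inequality, $\sup_sE_s\xi\to0$ in probability when $\xi\ge0$ and $E\xi\to0$. Applying this to the squared modulus of continuity of $Z$ on $[t_0,t_1]$ takes care of the last term of $\epsilon_I$.

For $\Xi$ in the Banach space $\mathcal B:=L^2(\Omega;C([t_0,t_1];H))$, let
\[
p_I(\Xi):=\left(\frac1\delta E_s\int_I\left\|\Xi_u-E[\Xi_s\mid\F^I]\right\|^2du\right)^{1/2}.
\]
By \eqref{eq:poin}, $\frac1\delta E_s\|R_I\|^2\le p_I(DZ)^2$, so it suffices to show that $\max_{I\in\I_\delta}p_I(\Xi)\to0$ in probability for every $\Xi\in\mathcal B$. Each $p_I$ is subadditive and satisfies
\[
p_I(\Xi)^2\le4E_s\sup_u\|\Xi_u\|^2.
\]
By Doob's inequality, the $\Xi$ with the required property thus form a closed linear subspace of $\mathcal B$.

Let $\Xi=\zeta g$, where $\zeta$ is smooth and cylindrical and $g\in C([t_0,t_1];H)$ is deterministic. Then
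\[
\|\Xi_u-E[\Xi_s\mid\F^I]\|\le|\zeta|\,\|g_u-g_s\|+|\zeta-E[\zeta\mid\F^I]|\,\|g_s\|.
\]
Since $D\zeta$ is bounded, \eqref{eq:poin} with $\Theta=0$ gives $E_s|\zeta-E[\zeta\mid\F^I]|^2\le C\delta$. Hence $p_I(\Xi)\to0$ uniformly in $I$ as $\delta\to0$. Such $\Xi$ span a dense subspace of $\mathcal B$, which completes the proof.\qed

\end{document}
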